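# Superresolution of Analytic Plane Domains in the Markov Moment Problem

Claude

*Autonomous unpublished manuscript*

Let $E$ be the region inside a real-analytic Jordan curve in the open unit disc. Let $\omega_n$ be the largest $L_1$ distance from $\chi_E$ to a density $0\le x\le1$ on the disc with the same power moments up to degree $n$. Classical polynomial approximation gives $\omega_n=O(e^{-cn})$. We prove that $\omega_n$ always decays faster than every exponential, and that $\log(1/\omega_n)$ has exact order $n^2$ when the curve satisfies a Diophantine condition. In that case we also allow errors in the moments. Perturbing any analytic curve by a random Fourier series with geometrically decaying coefficients yields the condition almost surely. For these random curves no other preassigned system of weight functions achieves a better order.

## 1. INTRODUCTION

In the Markov moment problem one knows finitely many moments of a density $0\le x\le1$ and asks what they reveal about $x$ (see [13]). We work on the closed unit disc $S\subset\mathbb R^2$ with area measure, and the data are the power moments
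$$A_nx=\Big(\int z_1^iz_2^j\,x\Big)_{i+j\le n}.$$
They determine $x$ precisely when it is the characteristic function of a set $\{p>0\}$, with $p$ a nonzero polynomial of degree at most $n$. Determination is then stable, a phenomenon called superresolution and studied by Gamboa and Gassiat [6]. Lewis [15] proved a square-root error bound under a nondegeneracy assumption, and Putinar [17] gave Hölder bounds for arbitrary $p$.

Most shapes are not of this form for any $n$. To measure how much superresolution survives, put
$$\omega_n(E)=\sup\{\|x-\chi_E\|_1 \mid 0\le x\le1\ a.e.,\ A_nx=A_n\chi_E\}.$$
Exact reconstruction is known within special classes of domains [1, 7], and two plane convex bodies with the same moments differ by $O(1/n)$ in area [12]. Suppose that $E$ is bounded by a real-analytic Jordan curve $\Gamma$. Lewis's argument, applied to polynomial approximants of a defining function, then gives $\omega_n(E)=O(e^{-cn})$. We know of no better bound in the literature. By the Bernstein–Walsh theorem [14], a fixed defining function cannot be approximated faster than exponentially unless it is entire.

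The exponential rate is nevertheless never the true one. We prove the following.

* If $\Gamma$ satisfies the Diophantine condition (2.1), then $e^{-Cn^2}\le\omega_n(E)\le Ce^{-cn^2}$, and the upper bound is stable under moment errors (Theorem 2.2).
* For every real-analytic Jordan curve, $\omega_n(E)^{1/n}\to0$ (Theorem 2.5).
* The random analytic curves of Section 3 are almost surely Diophantine. For them, no $N$ preassigned weight functions give an error below $e^{-CN}$ for large $N$ (Theorem 3.1).

There are about $n^2/2$ power moments, so for these random curves they are optimal among all weight systems, up to the constant in the exponent. Moments of degree $n$ resolve on the order of $n^2$ harmonics of such a boundary, although nothing is assumed about the competitor $x$ except $0\le x\le1$. We do not identify the best constants, and we treat only plane domains with one boundary curve.

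A dimension count easily produces a polynomial of degree $n$ whose relative size on $\Gamma$ is $e^{-cn^2}$. This is Bishop's argument, as used in [9]. The difficulty is to make such a polynomial change sign along $\Gamma$ and nowhere else. The closest work on the complex-analytic side concerns the growth of polynomials along analytic curves: Sadullaev's criterion for algebraicity [19], the projective hulls of Harvey, Lawson and Wermer [8, 9], and the transcendence measures of Coman and Poletsky [3]. Condition (2.1) is a bound on such a measure. We use plurisubharmonic gluing in the spirit of that literature, together with Edwards' duality [5] and Demailly's method [4] of passing from plurisubharmonic to holomorphic functions. The main new step is Lemma 2.13, a Harnack-type estimate in a thin tube around the complexified curve.

Some hypothesis is needed for any rate beyond the exponential one.

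*Example.* Let $\psi(n)\to\infty$. Put $M_1=2$ and $M_{i+1}=3n_iM_i$, where the integers $n_i\ge3$ increase and $\psi(n_i)\ge4M_i$. Let $E$ be given in polar coordinates by
$$r<f(\theta)=\tfrac12+\sum_ie^{-M_i}\cos M_i\theta .$$
Let $T$ be the tail of the series after the $i$th term; it has period $2\pi/M_{i+1}$. Each moment of degree at most $n_i$ is a sum of integrals $\int qT^l\,d\theta$, with $q$ a trigonometric polynomial of degree at most $n_i+(n_i+2)M_i<M_{i+1}$. Translating $T$ by $\pi/M_{i+1}$ therefore preserves these moments, while it changes $E$ by an area of order $e^{-M_{i+1}}$. Hence $\omega_n(E)\ge e^{-n\psi(n)}$ for infinitely many $n$.

## 2. THE MAIN RESULT

Throughout, $\Gamma$ is a regular real-analytic Jordan curve in the interior of $S$, and $E$ is the region it encloses. Positive constants $c,C$ depend only on $\Gamma$ and may change from line to line. Polynomials are complex unless called real. We write $\|p\|_K$ for the maximum of $|p|$ on $K$, and $\|p\|$ for its maximum on the ball $\{|z|\le2\}$ of $\mathbb C^2$.

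The curve is *algebraic* if a nonzero polynomial vanishes on it. We call it *Diophantine* if
$$\|p\|\le e^{Ck^2}\|p\|_\Gamma\qquad\text{whenever }\deg p\le k,\ k\ge1. \tag{2.1}$$

THEOREM 2.2. *Suppose that $\Gamma$ is Diophantine. Then there are constants $c,C,\alpha>0$ such that, for all $n\ge1$,*
$$e^{-Cn^2}\le\omega_n(E)\le Ce^{-cn^2}, \tag{2.3}$$
*and every measurable $x\colon S\to[0,1]$ satisfies*
$$\|x-\chi_E\|_1\le C\big(e^{-cn^2}+\|A_n(x-\chi_E)\|_\infty^{\alpha}\big). \tag{2.4}$$

THEOREM 2.5. *For every real-analytic Jordan curve $\Gamma$ as above, $\omega_n(E)^{1/n}\to0$. If $\Gamma$ is algebraic, then $\omega_n(E)\le Ce^{-cn^2}$.*

We first fix coordinates. Let $\gamma$ be a regular analytic parametrization of $\Gamma$, of period $\ell$, with inward unit normal $\mathbf n$. After slowing the parametrization and choosing $\varepsilon_0$ small, the map $(t,w)\mapsto\gamma(t)+\varepsilon_0w\,\mathbf n(t)$ extends biholomorphically to a neighbourhood of the closure of
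$$U=\{(t,w)\in(\mathbb C/\ell\mathbb Z)\times\mathbb C \mid |\operatorname{Im}t|<6,\ |w|<2\},$$
with image in the unit ball of $\mathbb C^2$. We identify $U$ with its image. The coordinates commute with complex conjugation, so real points have real coordinates. By Cauchy's estimate, every polynomial $g$ satisfies
$$|g(t,w)-g(t,w')|\le\|g\|\,|w-w'|\qquad(|w|,|w'|\le1). \tag{2.6}$$

Put
$$K_s=\{|\operatorname{Im}t|\le3,\ |w|\le e^{-s}\}.$$
Define $d=|w|$ on $K_0$ and $d=1$ elsewhere in $\mathbb C^2$. On $S$ the function $d$ is continuous and comparable to the distance from $\Gamma$. Let $\sigma=2\chi_E-1$. A real polynomial $P$ is an *$\eta$-separator* if, on $S\setminus\Gamma$,
$$\sigma P\ge-1\ \text{ everywhere},\qquad \sigma P\ge1\ \text{ where }d\ge\eta .$$
The first lemma adapts the argument of [15, Lemma 2.10].

LEMMA 2.7. *If $P$ is an $\eta$-separator and $0\le x\le1$, then*
$$\|x-\chi_E\|_1\le C\eta+\Big|\int(x-\chi_E)P\Big|.$$

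*Proof.* We have $(\chi_E-x)P=|x-\chi_E|\,\sigma P\ge|x-\chi_E|-2\chi_{\{d<\eta\}}$ a.e. Now integrate. ∎

We therefore seek separators of low degree. **Through Lemma 2.20 we assume that $\Gamma$ is not algebraic.** Diophantine curves have this property.

A plurisubharmonic (psh) function $v$ on $\mathbb C^2$ has *growth at most $\kappa$* if $v\le\kappa\log^+|z|+O(1)$. We use two standard theorems, valid for any psh function $v$. By Hörmander's theorem [11, Theorem 4.4.2], for each $F\in C_c^\infty(\mathbb C^2)$ there is an entire function $p$ with
$$\int|p-F|^2e^{-2v}(1+|z|^2)^{-2}\le\int|\bar\partial F|^2e^{-2v}. \tag{2.8}$$
By the Ohsawa–Takegoshi theorem, in the form given in [16], if $|z_0|\le2$ and $v(z_0)>-\infty$ there is an entire function $g$ with
$$g(z_0)=e^{v(z_0)},\qquad\int|g|^2e^{-2v}(1+|z|^2)^{-3}\le C, \tag{2.9}$$
where $C$ is absolute. If $v$ has growth at most $\kappa$, an entire function for which this last integral is finite is a polynomial of degree at most $\kappa+1$.

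Write $M_g(y)=\max\{|g(t,0)| \mid |\operatorname{Im}t|\le y\}$. Counting dimensions gives a nonzero polynomial $G_k$, of degree at most $k$, such that the Fourier coefficients of $G_k(t,0)$ with index $|j|\le k^2/4$ vanish. It does not vanish identically on $\Gamma$. Estimating the remaining coefficients on the lines $\operatorname{Im}t=\pm4$ and normalizing, we obtain
$$M_{G_k}(3)=\tfrac12,\qquad M_{G_k}(4)\ge ce^{ck^2}. \tag{2.10}$$
Put $B_k=\log^+\|G_k\|$. If $\Gamma$ is Diophantine, then $B_k\le Ck^2$. Finally, define
$$\Lambda(s)=\sup\Big\{\frac1{\deg p}\log\frac{\|p\|}{\|p\|_{K_s}}\ \Big|\ p\text{ nonconstant}\Big\}.$$

LEMMA 2.11. *The following hold for all large $s$.*

(i) *$c\sqrt s\le\Lambda(s)\le Cs$.*

(ii) *Some polynomial $g$ has $\|g\|=1$, $\deg g\le Cs/\Lambda(s)$ and $\|g\|_{K_s}\le Ce^{-s}$.*

(iii) *If $\Gamma$ is Diophantine, then $\Lambda(s)\le C\sqrt s$.*

*Proof.* The set $K_s$ contains a ball of radius $ce^{-s}$ about each point of $\Gamma$. The Bernstein–Walsh inequality for a ball gives the upper bound in (i). For the lower bound take $p=G_k$ with $k=\lceil\sqrt s\,\rceil$, and use (2.6) and (2.10).

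For (ii), choose $p$ of some degree $k$, and $|z_0|\le2$, with $\|p\|=|p(z_0)|=1$ and $\|p\|_{K_s}\le e^{-k\Lambda(s)/2}$. Apply (2.9) to
$$v=\frac{8s}{k\Lambda(s)}\log|p| .$$
This gives a polynomial $g$ of degree at most $8s/\Lambda(s)+1$, with $g(z_0)=1$ and $\int_{K_s}|g|^2\le Ce^{-8s}$. The mean value inequality on the balls above yields $\|g\|_\Gamma\le Ce^{-2s}$. Divide $g$ by $\|g\|\ge1$. The three lines theorem gives $M_g(3)^2\le M_g(0)M_g(6)\le Ce^{-2s}$, and (2.6) completes the proof of (ii). Inserting this $g$ in (2.1) gives (iii). ∎

For $Q>1$, call a number $\tau$ *$Q$-regular* if $\Lambda(Q^3\tau)\ge Q\Lambda(\tau)$. There are arbitrarily large $Q$-regular numbers, since otherwise $\Lambda(Q^{3j}\tau)=O(Q^j)$ for some $\tau$, contradicting (i). If $\Gamma$ is Diophantine, then (i) and (iii) show that $\tau$ is $Q$-regular whenever $\tau$ and $Q$ exceed a fixed constant.

The next lemma is a version of Edwards' duality.

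LEMMA 2.12. *Let $W$ be continuous and psh on $\mathbb C^2$, and let $\Omega$ be bounded and open. Let $\mathcal F$ be the family of continuous psh functions $u\ge W$ that equal $W$ outside $\Omega$, and put $H=\sup\mathcal F$. For each open $\Omega'\subset\Omega$ and each probability measure $m$ on $\overline{\Omega'}$, there is a probability measure $m'$ on $\partial\Omega'$ such that*
$$\int H\,dm'\le\int H\,dm\qquad\text{and}\qquad\int\varphi\,dm\le\int\varphi\,dm'$$
*for all $\varphi$ continuous on $\overline{\Omega'}$ and psh in $\Omega'$.*

*Proof.* The family $\mathcal F$ is closed under maxima, so some sequence $u_j\in\mathcal F$ increases to $H$. For $\psi\in C(\partial\Omega')$, let $\Theta(\psi)$ be the supremum of $\int\varphi\,dm$ over those $\varphi$ as in the statement with $\varphi\le\psi$ on $\partial\Omega'$. The functional $\Theta$ is superlinear, and $\min\psi\le\Theta(\psi)\le\max\psi$. The Hahn–Banach theorem gives a linear functional $m_j\ge\Theta$ with $m_j(u_j)=\Theta(u_j)$, and it is a probability measure.

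If $\varphi\le u_j$ on $\partial\Omega'$, then $\max(\varphi,u_j)$, extended by $u_j$, belongs to $\mathcal F$. Hence $\Theta(u_j)\le\int H\,dm$. Any weak-star limit point $m'$ of $(m_j)$ therefore satisfies $\int u_j\,dm'\le\int H\,dm$ for every $j$, and has both required properties. ∎

We say that $\rho\in[2,3]$ has *gain $\lambda$ at depth $s$* if there are continuous psh functions $\widetilde W\ge W\ge0$ on $\mathbb C^2$, of growth at most 1, such that

* $W=0$ on $K_s$;
* $\widetilde W=W$ outside $\{1<|\operatorname{Im}t|<5,\ |w|<1\}$;
* $\widetilde W\ge\lambda$ on $\{|\operatorname{Im}t|=\rho,\ |w|\le e^{-s}\}$.

By (2.10), $k^{-1}\log|G_k|$ is at least $ck$ at some point of the annulus $w=0$, for large $k$. Within that annulus, Harnack's inequality spreads this bound around a whole circle for any nonnegative harmonic majorant. In two variables the obstacle is that the measures of Lemma 2.12 may escape in the $w$ direction. We show that at a suitable scale very little mass does so.

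LEMMA 2.13. *There are constants $c_0,C_0,k_0$ with the following property. Let $k\ge k_0$, $Q\ge C_0(1+B_k/k^2)^2$ and $r=\lceil Q^8\rceil$. Let $\tau_1,\dots,\tau_{r+1}$ be $Q$-regular, with $\tau_{i+1}\le\tau_i/2$ and $\tau_{r+1}\ge Q^4k^2$, and let $s\ge Q^3\tau_1$. Then every $\rho\in[2,3]$ outside a set of measure at most $Q^{-10}$ has gain $c_0k$ at depth $s$.*

*Proof.* We shall take $c_0\le1$ small and $C_0,k_0$ large. The other constants do not depend on these choices.

*Step 1: the envelope.* For $i\le r$ let $g_i$ be the polynomial of Lemma 2.11(ii) for the value $L_i=Q^3\tau_i\le s$. Then
$$\deg g_i\le C\sqrt{L_i},\qquad\|g_i\|_{K_s}\le Ce^{-L_i},\qquad\|g_i\|_{K_{\tau_i}}\ge e^{-CL_i/Q}. \tag{2.14}$$
The last bound holds because $\Lambda(\tau_i)\deg g_i\le CL_i\Lambda(\tau_i)/\Lambda(L_i)$ and $\tau_i$ is $Q$-regular.

Let $W$ be the maximum of the functions
$$\frac1{\deg g}\log^+\frac{|g|}{\|g\|_{K_s}},$$
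where $g$ ranges over $G_k,g_1,\dots,g_r$ and their conjugates $\overline{g(\bar z)}$. Put
$$D=\{1<\operatorname{Im}t<5\},\qquad D'=\{|\operatorname{Im}t|<6\},\qquad\Omega=D\times\{|w|<1\},$$
and define $\mathcal F$ and $H$ as in Lemma 2.12. Since $H$ is lower semicontinuous, the set
$$Y=\{2\le\operatorname{Im}t\le3,\ |w|\le e^{-s},\ H\le c_0k\}$$
is compact. Let $Y'$ be its image under $\operatorname{Im}t$. If $\rho\in[2,3]\setminus Y'$, compactness gives $u\in\mathcal F$ exceeding $c_0k$ on $\{\operatorname{Im}t=\rho,\ |w|\le e^{-s}\}$. Then $\widetilde W(z)=\max(u(z),u(\bar z))$ shows that $\rho$ has the required gain. We assume that $Y'$ has measure greater than $Q^{-10}$ and derive a contradiction.

*Step 2: the choice of scale.* Lift normalized Lebesgue measure on $Y'$ to a probability measure $m_0$ on $Y$. Apply Lemma 2.12 successively to the increasing domains $\Omega_i=D\times\{|w|<e^{-\tau_i}\}$. We obtain probability measures $m_i$ on $\partial\Omega_i$, for $1\le i\le r+1$, with
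$$\int W\,dm_i\le\int H\,dm_i\le c_0k. \tag{2.15}$$
Let $\mu_i$ be the image of $m_i$ under $t$. If a function is continuous on $\overline D$ and subharmonic in $D$, its $\mu_i$-integral is nondecreasing in $i$.

The Green function of $D'$ is at most $C+\log^+(1/|\operatorname{Im}t-\operatorname{Im}t'|)$. The Green potential of $\mu_0$, in $D'$ and hence in $D$, is therefore at most $C\log Q\le\sqrt Q$. Testing with truncated Green functions shows that the Green potentials of the $\mu_i$ in $D$ decrease with $i$. Let $I$ denote Green energy in $D$, ignoring mass on $\partial D$. The mutual energy of $\mu_i$ and $\mu_{i+1}$ is then at least $I(\mu_{i+1})$, so
$$I(\mu_i-\mu_{i+1})\le I(\mu_i)-I(\mu_{i+1}).$$
The right-hand sides sum to at most $\sqrt Q$. We may thus fix $i\in\{1,\dots,r\}$ with
$$I(\mu_i-\mu_{i+1})\le Q^{-7}. \tag{2.16}$$

*Step 3: little mass escapes.* Let $\delta$ be the $m_{i+1}$-measure of $\{|w|=e^{-\tau_{i+1}}\}$. We claim that $\delta\le C/\sqrt Q$.

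Write $g,\tau,L$ for $g_i,\tau_i,L_i$, and put $\varepsilon=e^{-L/2}$. For $|\zeta|=2e^{-\tau}$ define
$$F_\zeta(t)=\log\max\{|g(t,\zeta)|,\varepsilon\},\qquad \Phi_\zeta(t,w)=\log\max\Big\{\Big|\frac{g(t,w)-g(t,\zeta)}{w-\zeta}\Big|,\varepsilon\Big\}.$$
Let $F$ and $\Phi$ be their means over $\zeta$. Both are continuous, $F$ is subharmonic in $D'$, and $\Phi$ is psh in $U$. For $|w|\le1$ they take values in $[-L/2,0]$, by (2.6).

By (2.14) there is $(t_0,w_0)\in K_\tau$ with $\log|g(t_0,w_0)|\ge-CL/Q$. Poisson's inequality on the disc $|w|\le2e^{-\tau}$ gives $F(t_0)\ge-CL/Q$. Now $-F$ is the sum of a nonnegative harmonic function and a Green potential in $D'$. Each nonnegative harmonic function on $D'$, and each Green function of $D'$, has $\mu_0$-integral at most $C\sqrt Q$ times its value at $t_0$. For poles with $|\operatorname{Im}t|\le5$ this follows from the bound on the potential of $\mu_0$, and in the other cases from Harnack's inequality. Consequently
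$$\int F\,d\mu_i\ge\int F\,d\mu_0\ge-CL/\sqrt Q. \tag{2.17}$$

On $\overline D$, the function $F$ equals the harmonic extension of its boundary values minus the Green potential of a measure $\nu$. That potential is at most $L/2$. Also $\nu(D)\le CL$, because $|F|\le L/2$ on the larger annulus $D'$. Thus $I(\nu)\le CL^2$. The harmonic part has the same integral against $\mu_i$ and $\mu_{i+1}$, so (2.16) and the Cauchy–Schwarz inequality for energies give
$$\int F\,d\mu_{i+1}-\int F\,d\mu_i\le CLQ^{-7/2}=C\tau/\sqrt Q. \tag{2.18}$$

Next let $Z=\{|g|\le\varepsilon\}$. Outside $Z$ we have $W\ge c\sqrt L$, by (2.14). Using (2.15) and $k\le\sqrt\tau/Q^2$, we get
$$L\,m_j(\mathbb C^2\setminus Z)\le Ck\sqrt L\le C\tau/\sqrt Q\qquad(j=i,\,i+1).$$

Consider a point of $Z\cap\overline{\Omega}_i$, where $|w-\zeta|\le3e^{-\tau}$. If $|g(t,\zeta)|\ge2\varepsilon$, then $\Phi_\zeta-F_\zeta\ge\tau-2$. Otherwise $\Phi_\zeta-F_\zeta\ge-1$ and $F_\zeta\le-L/4$. In both cases $\Phi_\zeta-F_\zeta\ge\tau-2+4\tau F_\zeta/L$. Outside $Z$ this inequality fails by at most $L$. Averaging over $\zeta$ and using (2.17) gives
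$$\int(\Phi-F)\,dm_i\ge\tau-C\tau/\sqrt Q .$$

On $Z\cap\overline\Omega$ we have $\Phi_\zeta-F_\zeta\le\log(2/|w-\zeta|)$, and hence
$$\Phi-F\le1-\log\max\{|w|,2e^{-\tau}\}.$$
The right-hand side is at most $\tau+1$, and is at most $\tau/2+1$ where $|w|=e^{-\tau_{i+1}}$. Again the inequality fails by at most $L$ outside $Z$. Therefore
$$\int(\Phi-F)\,dm_{i+1}\le\tau-\delta\tau/2+C\tau/\sqrt Q .$$
Since $\int\Phi\,dm_i\le\int\Phi\,dm_{i+1}$, the last two integral estimates and (2.18) prove the claim.

*Step 4: the contradiction.* Let $G$ be $G_k$ or its conjugate, chosen so that $M_G(4)$ is attained on $\operatorname{Im}t=4$. Let $h$ be the harmonic function in $D$ with boundary values $\log^+|G(t,0)|$. Then $\log^+|G(t,0)|\le h\le B_k$ in $D$. By (2.10) and Harnack's inequality, there is $c_1>0$ such that $h\ge c_1k^2$ on $\{2\le\operatorname{Im}t\le3\}$ for all large $k$.

Since $\tau_{r+1}\ge B_k+1$, inequality (2.6) gives $|G(t,w)-G(t,0)|\le\frac12$ for $|w|\le e^{-\tau_{r+1}}$. In particular $\|G\|_{K_s}\le1$, and $h\le kW+1$ on the part of $\partial\Omega_{i+1}$ lying over $\partial D$. The rest of $\partial\Omega_{i+1}$ has $m_{i+1}$-measure at most $\delta$. Thus
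$$c_1k^2\le\int h\,d\mu_0=\int h\,d\mu_{i+1}\le c_0k^2+1+\delta B_k\le\big(c_0+CC_0^{-1/2}\big)k^2+1 .$$
This is false when $c_0$ is small and $C_0,k_0$ are large. ∎

We now combine gains at different depths. Fix $\beta\in C_c^\infty(U)$ with $0\le\beta\le1$ and $\beta=1$ near $K_0$.

LEMMA 2.19. *For every large $s$ there is a continuous psh function $u$ on $\mathbb C^2$ such that*
$$u\ge\log d\ \text{ everywhere},\qquad u\le-s\ \text{ on }\{|\operatorname{Im}t|\le1,\ |w|\le e^{-2s}\}.$$
*Its growth is $o(s)$ as $s\to\infty$, and is $O(\sqrt s)$ if $\Gamma$ is Diophantine.*

*Proof.* Suppose that $2s=s_0\ge s_1\ge\dots\ge s_J\ge1$, and that a single $\rho$ has gain $\lambda_j$ at depth $s_j$ for $j=1,\dots,J$. Let $W_j,\widetilde W_j$ be the corresponding functions. Fix $\psi=C\log(1+|z|^2)$ such that $\psi+\beta$ is psh, and put
$$\Psi=\sum_j\frac{s_{j-1}}{\lambda_j}W_j+(s_J+2)\psi,\qquad\widetilde\Psi=\sum_j\frac{s_{j-1}}{\lambda_j}\widetilde W_j+(s_J+2)(\psi+\beta).$$
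On $U$ let $l=\max\{\log|w|,-2s\}-1$. This function is negative, so $\widetilde\Psi+l<\Psi$ outside a compact subset of $U$.

On the boundary of $U_\rho=\{|\operatorname{Im}t|<\rho,\ |w|<1\}$ we have instead $\widetilde\Psi+l>\Psi$. Where $|w|\ge e^{-s_J}$, the term containing $\beta$ ensures this. At any other boundary point $|\operatorname{Im}t|=\rho$. Take the least $j\ge1$ with $|w|\le e^{-s_j}$; then $-l\le s_{j-1}+1$, while $\widetilde\Psi-\Psi\ge s_{j-1}+2$.

It follows that
$$u=\begin{cases}\widetilde\Psi+l&\text{in }U_\rho,\\ \max\{\Psi,\widetilde\Psi+l\}&\text{in }U\setminus U_\rho,\\ \Psi&\text{outside }U\end{cases}$$
is continuous and psh. It satisfies $u\ge\log d$, and its growth is at most $\sum_js_{j-1}/\lambda_j+Cs_J$. On $\{|\operatorname{Im}t|\le1,\ |w|\le e^{-2s}\}$ every $\widetilde W_j$ vanishes, so $u\le Cs_J-2s$ there. It remains to choose the depths, with $s_J=o(s)$.

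For a general curve, fix $k\ge k_0$. Arbitrarily large $Q$-regular numbers exist, so Lemma 2.13 supplies some $\rho$ with gain $c_0k$ at a depth $s_1$ independent of $s$. Taking $J=1$ gives growth at most $2s/(c_0k)+Cs_1$. Since $k$ is arbitrary, the growth can be made $o(s)$.

Now let $\Gamma$ be Diophantine. Put $Q_j=Q_0+j^{1/9}$. Take $Q_0$ so large that $\sum_{j\ge1}Q_j^{-10}<1$, that $Q_0\ge C_0(1+B_k/k^2)^2$ for all $k$, and that $\tau$ is $Q$-regular whenever $\tau,Q\ge Q_0$. With $Q=Q_j$ and $\tau_i=2^{r+1-i}Q^4k^2$, Lemma 2.13 applies at every depth of at least $Q^72^rk^2$. This quantity is at most $C_12^jk^2$, for a constant $C_1$ independent of $j$ and $k$. Set
$$s_j=2s\,8^{-j},\qquad k_j=\big\lfloor4^{-j}\sqrt{s/C_1}\big\rfloor,$$
and let $J$ be the first index with $s_J\le\sqrt s$. For large $s$ we have $k_J\ge cs^{1/6}\ge k_0$. The exceptional sets have total measure less than 1, so some $\rho$ has gain $c_0k_j$ at depth $s_j$ for all $j=1,\dots,J$. The resulting growth is at most $C\sqrt s\sum_j2^{-j}+C\sqrt s$. ∎

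LEMMA 2.20. *As $\eta\to0$ there are $\eta$-separators of degree $o(\log(1/\eta))$. If $\Gamma$ is Diophantine, there are $\eta$-separators of degree $O(\sqrt{\log(1/\eta)})$.*

*Proof.* Let $u_\varepsilon$ be the function of Lemma 2.19 with $e^{-2s}=2\varepsilon$. Then $e^{2u_\varepsilon}\le2\varepsilon$ on the ball of radius $c\varepsilon$ about any point of $S\cap\{d\le\varepsilon\}$. Let $\eta$ be small.

Apply (2.8) with $F=\beta w$ and $v=20u_\eta$. The right-hand side is at most $C$, since $v\ge0$ on the support of $\bar\partial F$. The mean value inequality gives $|p-w|^2\le C\eta^{16}$ on $S\cap\{d\le\eta\}$. Taking real parts, we obtain a real polynomial $p$ with
$$|p-w|\le\eta^7\quad\text{on }S\cap\{d\le\eta\}.$$

Next take $v=10u_{\eta^5}$, and let $(e_i)$ be an orthonormal basis of the space of entire functions for which the integral in (2.9) is finite. On $\mathbb R^2$ the sum $\sum|e_i|^2$ is a real polynomial. By (2.9) it is at least $ce^{2v}\ge cd^{20}$ on $S$. By the mean value inequality it is at most $C\eta^{30}$ on $S\cap\{d\le\eta^5\}$. A constant multiple $q\ge0$ therefore satisfies, on $S$,
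$$q\ge1\ \text{ where }d\ge\eta,\qquad q\le\eta^3\ \text{ where }d\le\eta^5 .$$
The degrees of $p$ and $q$ obey the bounds in the statement of the lemma.

Suppose that $P$ is an $\eta^5$-separator. We claim that
$$P'=y+2qP(1+y^2),\qquad\text{where }y=2\eta^{-6}p,$$
is an $\eta^6$-separator. Where $d\ge\eta$ we have $\sigma P'\ge2+2y^2-|y|\ge1$. Where $d\le\eta$ we have $\sigma y\ge2d\eta^{-6}-2\eta$. The remaining term $2q\sigma P(1+y^2)$ is nonnegative if $d\ge\eta^5$. If $d\le\eta^5$, then $|y|\le3/\eta$ and that term is at least $-20\eta$. Hence $\sigma P'\ge2d\eta^{-6}-1$ wherever $d\le\eta$, which proves the claim.

For a fixed small $\eta_0$, the Weierstrass theorem provides an $\eta_0$-separator. Iterate the construction. Each step multiplies the logarithm of the accuracy by $6/5$ and increases the degree by at most $\deg q+2\deg p$. Summing along this geometric progression gives both bounds. ∎

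The zero set in $S$ of an $\eta$-separator lies within Hausdorff distance $C\eta$ of $\Gamma$. Lemma 2.20 thus also shows that, within $S$, algebraic curves of degree $n$ approximate a nonalgebraic $\Gamma$ faster than exponentially, and approximate a Diophantine $\Gamma$ to within $Ce^{-cn^2}$.

*Proof of Theorem 2.2.* For small $\eta$, let $P$ be an $\eta$-separator of degree $m\le C\sqrt{\log(1/\eta)}$. Since $\sigma P\ge-1$ on both sides of $\Gamma$, we have $\|P\|_\Gamma\le1$. By (2.1) and Cauchy's estimates, the absolute values of the coefficients of $P$ sum to at most $e^{Cm^2}\le\eta^{-C_2}$. If $\eta\ge e^{-cn^2}$ then $m\le n$, and Lemma 2.7 gives
$$\|x-\chi_E\|_1\le C\eta+\eta^{-C_2}\|A_n(x-\chi_E)\|_\infty .$$
Put $\alpha=1/(1+C_2)$, and let $\eta$ be the larger of $e^{-cn^2}$ and $\|A_n(x-\chi_E)\|_\infty^\alpha$. This proves (2.4), which is trivial if that $\eta$ is not small. The upper bound in (2.3) follows.

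For the lower bound, let $p$ be a real polynomial of degree at most $n$ whose coefficient vector has Euclidean length 1. Then $\|p\|\ge1$, and $|\nabla p|\le C\|p\|$ on $S$. By (2.1), there is a disc of radius $ce^{-Cn^2}$, centred on $\Gamma$, on which $p$ has constant sign and $|p|\ge\frac12e^{-Cn^2}$. Each side of $\Gamma$ occupies a fixed fraction of this disc. Hence
$$\sup_{0\le x\le1}\int p\,(x-\chi_E)=\int(-\sigma p)^+\ge e^{-Cn^2}.$$
The compact convex set $\{A_nx\mid0\le x\le1\}$ therefore contains the ball of radius $e^{-Cn^2}$ about $A_n\chi_E$. With $\varepsilon=e^{-C'n^2}$ and $C'$ large, we can find $0\le x'\le1$ such that
$$A_nx'=A_n\chi_E-\varepsilon A_n(1-2\chi_E).$$
The density $x=(x'+\varepsilon(1-\chi_E))/(1+\varepsilon)$ has $A_nx=A_n\chi_E$, and $|x-\chi_E|\ge\varepsilon/2$ a.e. ∎

*Proof of Theorem 2.5.* If $\Gamma$ is not algebraic, combine Lemmas 2.7 and 2.20.

Otherwise let $R$ be a nonzero real polynomial of least degree vanishing on $\Gamma$. Let $R_1$ be its derivative along a polynomial vector field that points strictly into $E$ on $\Gamma$. By minimality and analyticity, the set $\Sigma=\Gamma\cap\{R_1=0\}$ is finite. Near $\Gamma$, the polynomial $p=RR_1$ equals $w(R_1^2+O(d))$ times a positive function. So if $b=c_2R_1^2$ with $c_2>0$ small, then $\sigma p\ge0$ on $V=S\cap\{d\le3b\}$.

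By Cartan's theorems [2] there is a real-analytic function $\phi$ on $\mathbb R^2$ that vanishes exactly on $\Gamma$, and to first order there. Scale it so that $\sigma\phi\ge d$ on $S$. The zeros of $b$ on $\Gamma$ have finite order, so $d+b\ge c\operatorname{dist}(\cdot,\Sigma)^m$ on $S$ for some $m$; if $\Sigma$ is empty, then $d+b\ge c$. Polynomials approximate $\phi$ geometrically fast in $C^m(S)$, by the Bernstein–Walsh theorem. Correcting their $m$-jets on $\Sigma$ by Hermite interpolation gives a real polynomial $P_0$ of degree at most $Cn$ with
$$|P_0-\phi|\le100^{-n}(d+b)\quad\text{on }S.$$

Say that $P$ has *type* $(\theta,\eta)$ if, on $S\setminus\Gamma$, we have $\sigma P\ge-\theta b$ everywhere and $\sigma P\ge b$ outside $V\cap\{|p|\le\eta\}$. Then $P_0$ has type $(100^{-n},\|p\|_S)$. Given $P$ of type $(\theta,\eta)$ with $\theta\le\frac12$, put
$$P'=by+2P(1+y^2),\qquad y=p/(4\theta\eta).$$
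Outside $V\cap\{|p|\le\eta\}$ we have $\sigma P'\ge b$. On that set $\sigma y=|y|\le1/(4\theta)$, so $\sigma P'\ge b(|y|/2-2\theta)$. Thus $P'$ has type $(2\theta,16\theta\eta)$. After $n$ steps we reach a polynomial of degree at most $Cn$ and of type $(1,Ce^{-n^2})$.

If $x$ has the same moments as $\chi_E$ up to that degree, the argument of Lemma 2.7 gives
$$\int|x-\chi_E|\,b\le C\operatorname{area}\big(S\cap\{|p|\le Ce^{-n^2}\}\big).$$
A fixed nonzero polynomial has modulus at most $\varepsilon$ on a subset of $S$ of area at most $C\varepsilon^c$. Applying this to $p$ and to $b$ yields $\|x-\chi_E\|_1\le C\varepsilon^{-1}e^{-cn^2}+C\varepsilon^c$ for every $\varepsilon>0$. Choose $\varepsilon=e^{-cn^2/2}$ and rescale $n$. ∎

## 3. RANDOM CURVES

Let $\gamma$ be a regular $2\pi$-periodic analytic parametrization of any curve $\Gamma$ as in Section 2. Let $\nu$ be an $\mathbb R^2$-valued trigonometric polynomial that is everywhere transversal to $\gamma$, and let $0<b<1$. Put
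$$f(\theta)=\varepsilon\sum_{j\ge1}b^j(\xi_j\cos j\theta+\xi_j'\sin j\theta),$$
where the $\xi_j,\xi_j'$ are independent and uniform on $[-1,1]$. We take $\varepsilon>0$ so small that $(\theta,w)\mapsto\gamma(\theta)+w\nu(\theta)$ embeds the band $|w|\le2\varepsilon/(1-b)$ in the interior of $S$. Then $\gamma_f=\gamma+f\nu$ parametrizes an analytic Jordan curve $\Gamma_f$, enclosing a region $E_f$. Constants may now depend on $\gamma,\nu,b$ and $\varepsilon$.

THEOREM 3.1. (a) *Almost surely $\Gamma_f$ is Diophantine, so $\log(1/\omega_n(E_f))$ has exact order $n^2$.*

(b) *For each $N$, let $a^N=(a_1^N,\dots,a_N^N)$ be functions in $L_1(S)$ that do not depend on $f$. Almost surely, for all large $N$, there is a density $0\le x\le1$ with*
$$\int a^Nx=\int a^N\chi_{E_f}\qquad\text{and}\qquad\|x-\chi_{E_f}\|_1\ge e^{-CN}.$$

Part (a) rests on a determinant estimate. Determinants and random Fourier series also appear in Rainer's study of Bézout bounds [18].

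*Proof.* (a) Let $\Delta_k$ be the Gram determinant of the monomials of degree at most $k$, composed with $\gamma_f$, in $L_2(d\theta/2\pi)$. Put $M=2k\deg\nu+1$, and condition on all the random coefficients except $\xi_M$. Then $\Delta_k$ is a polynomial in $X=\varepsilon b^M\xi_M$ of degree at most
$$D_k=2\sum_{i+j\le k}(i+j)\le Ck^3 .$$
The coefficient of $X^{D_k}$ is the same Gram determinant for the map $\theta\mapsto\nu(\theta)\cos M\theta$.

A monomial of degree at most $2k$ in $\nu$ has all its frequencies below $M$. Its mean against a power of $\cos M\theta$ is therefore the product of the two means. So the coefficient in question is the Gram determinant of the monomials for the image of $d\theta\,d\varphi/4\pi^2$ under $(\theta,\varphi)\mapsto\nu(\theta)\cos\varphi$. A field transversal to a closed curve cannot have constant direction, so this map has nonzero Jacobian somewhere. The image measure thus dominates a multiple of area on some disc. All eigenvalues of its Gram matrix are then at least $e^{-Ck}$, and the coefficient is at least $e^{-Ck^3}$.

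With probability at least $1-D_ke^{-k}$, the number $X$ is at distance at least $\varepsilon b^Me^{-k}$ from every root of $\Delta_k$. By the Borel–Cantelli lemma, almost surely
$$\Delta_k\ge e^{-Ck^4}\qquad\text{for all large }k. \tag{3.2}$$

Now let $p\ne0$ have degree at most $k$, and put $\delta=\|p\|_{\Gamma_f}/\|p\|\le1$. Gelfond's inequality states that $\|p\|\,\|q\|\le e^{Ck}\|pq\|$ whenever $\deg q\le k$. The products $pq$ form a space of dimension at least $k^2/2$, on which $\|pq\|_{\Gamma_f}\le\delta e^{Ck}\|pq\|$. Hence at least $k^2/2$ eigenvalues of the Gram matrix for degree $2k$ are at most $\delta^2e^{Ck}$, and the rest are at most $e^{Ck}$. This gives $\Delta_{2k}\le\delta^{k^2}e^{Ck^3}$. Comparison with (3.2) shows that $\delta\ge e^{-Ck^2}$ for large $k$. This is (2.1), after the constant is enlarged by an amount depending on $f$.

(b) Write $a=a^N$ and $\sigma=2\chi_{E_f}-1$. The densities with the prescribed moments are those of the form $\chi_{E_f}-\sigma y$, where $0\le y\le1$ and $\int\sigma ya=0$. By weak-star compactness and the minimax theorem, their largest distance from $\chi_{E_f}$ is attained and equals
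$$\max_{0\le y\le1}\ \inf_{\lambda\in\mathbb R^N}\int y\,(1-\sigma\lambda^Ta)=\inf_{\lambda\in\mathbb R^N}\int(1-\sigma\lambda^Ta)^+ .$$
If this number is less than $\eta$, then $E_f$ differs from some set $\{\lambda^Ta>0\}$ by an area less than $\eta$. These sets form a class of Vapnik–Chervonenkis dimension at most $N$. By Haussler's packing bound [10], such a class has an $\eta$-net in $L_1$ with at most $(C/\eta)^N$ members. So $E_f$ lies within $2\eta$ of one of these fixed sets.

If $E_f$ and $E_{\tilde f}$ lie within $2\eta$ of the same set, then $\int|f-\tilde f|\,d\theta\le C\eta$. Lying within $2\eta$ of a given set therefore confines each $\xi_j$ to a fixed interval of length $C\eta b^{-j}$. Take $\eta=e^{-C_3N}$, with $C_3$ so large that these lengths are at most $\sqrt\eta$ for all $j\le3N$. The probability that the largest distance is less than $\eta$ is then at most $(C/\eta)^N\eta^{3N/2}$. This is summable in $N$, and the Borel–Cantelli lemma finishes the proof. ∎

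## REFERENCES

1. D. Batenkov, V. Golubyatnikov, and Y. Yomdin, Reconstruction of planar domains from partial integral measurements, arXiv:1205.5661.
2. H. Cartan, Variétés analytiques réelles et variétés analytiques complexes, *Bull. Soc. Math. France* **85** (1957), 77–99.
3. D. Coman and E. A. Poletsky, Transcendence measures and algebraic growth of entire functions, *Invent. Math.* **170** (2007), 103–145.
4. J.-P. Demailly, Regularization of closed positive currents and intersection theory, *J. Algebraic Geom.* **1** (1992), 361–409.
5. D. A. Edwards, Choquet boundary theory for certain spaces of lower semicontinuous functions, *in* "Function Algebras," pp. 300–309, Scott, Foresman, Chicago, 1966.
6. F. Gamboa and E. Gassiat, Sets of superresolution and the maximum entropy method on the mean, *SIAM J. Math. Anal.* **27** (1996), 1129–1152.
7. B. Gustafsson, C. He, P. Milanfar, and M. Putinar, Reconstructing planar domains from their moments, *Inverse Problems* **16** (2000), 1053–1070.
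8. F. R. Harvey and H. B. Lawson, Jr., Projective hulls and the projective Gelfand transformation, arXiv:math/0510286.
9. F. R. Harvey, H. B. Lawson, Jr., and J. Wermer, The projective hull of certain curves in $\mathbb C^2$, arXiv:math/0611482.
10. D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* **69** (1995), 217–232.
11. L. Hörmander, "An Introduction to Complex Analysis in Several Variables," 3rd ed., North-Holland, Amsterdam, 1990.
12. A. Kousholt and J. Schulte, Reconstruction of convex bodies from moments, arXiv:1605.06362.
13. M. G. Krein and A. A. Nudel'man, "The Markov Moment Problem and Extremal Problems," American Math. Society, Providence, 1977.
14. N. Levenberg, Approximation in $\mathbb C^N$, arXiv:math/0611249.
15. A. S. Lewis, Superresolution in the Markov moment problem, *J. Math. Anal. Appl.* **197** (1996), 774–780.
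16. T. Ohsawa, On the extension of $L^2$ holomorphic functions II, *Publ. Res. Inst. Math. Sci.* **24** (1988), 265–275.
17. M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595.
18. A. Rainer, Bézout bounds and rational points on quasianalytic graphs, arXiv:2610.21725.
19. A. Sadullaev, An estimate for polynomials on analytic sets, *Math. USSR-Izv.* **20** (1983), 493–502.
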